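# Estimating Linear Classifiers from the Label Proportions of Adversarial Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

An i.i.d. sample of $m$ observations is split into bags of size at most $k$ by an adversary who sees all features and all labels. We receive the features and the label proportion of each bag. We show that the adversary can conceal little. Suppose that the features in $\mathbb R^d$ have bounded covariance and include an independent standard Gaussian perturbation. Suppose also that the labels come from a binary linear classifier with a constant fraction of the data near its boundary. If $m/k\ge\tilde O(d/\epsilon^2)$, the proportions of *any* such split determine the classifier, to error $O(\epsilon)$, up to a list of $2m^3$ candidates. Checking $O(\epsilon^{-1}\log m)$ individual labels then recovers all but an $O(\epsilon)$ fraction of the rest. The proof rests on a distribution-free bound on how many nearly uncorrelated functions a partition can balance. The general procedure takes exponential time. For standard Gaussian features and classifiers through the origin we give polynomial-time methods in two cases: constant bag size and accuracy, using polylogarithmically many labels, and feature-based bags with a uniformly random target.

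## 1 Introduction

A statistical office holds records with public attributes and one confidential bit. It groups the records and publishes only how many bits in each group are set. The office knows the bits and may choose the groups to defeat an analyst. For instance, it can give all groups the same proportion, and also balance them against any competing model that it can think of. Does some choice of groups keep the bits safe?

A political scientist has the opposite interest. She sees vote totals by precinct and wants to know how individuals voted. The precincts were drawn by people who knew a good deal about the voters. Can she proceed without a model of how they were drawn?

Quadrianto et al. (2008) showed that labels can be estimated from proportions if the features are independent of the bag given the label and the matrix of proportions has full rank. They closed by suggesting that anonymization by aggregation may be unsafe. Both of their conditions can fail in the examples above, and the office can violate them at will. The later guarantees for individual labels that we know of also restrict the bags, which must be random, conditionally independent, nearly pure, or chosen cooperatively (Section 5). Yu et al. (2014) observed that bags with proportion one half can defeat proportion matching, and raised this as a possible way to protect labels.

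In this paper we assume nothing about the bags except a bound on their size. Our results are as follows.

- For any distribution and any finite class of bounded functions, once there are enough bags, no partition balances $m^3$ nearly uncorrelated functions at once (Theorem 2).
- For Gaussian-perturbed features and noiseless binary linear labels with data near the boundary, $\tilde O(d/\epsilon^2)$ adversarial bags leave at most $2m^3$ candidates. A further $O(\epsilon^{-1}\log m)$ individual labels select an accurate one, whereas labels alone would have to number $\Omega(d)$ for standard Gaussian features (Theorem 4, Corollary 7).
- In the same setting, if the bags ignore the labels, $d\ge C\log m$, and the target is slightly perturbed at random, no individual labels are needed (Corollary 8).
- For standard Gaussian features we treat logistic labels with feature-based bags, and give two efficient algorithms under further restrictions (Section 4).

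**Problem Formulation** Observations $X=(x_1,\dots,x_m)$, $m\ge3$, are drawn i.i.d. from $P$. A *bagging* is any partition of $\{1,\dots,m\}$ into sets of size at most $k$. It may depend on $X$ and on the labels. A *linear classifier* is a function $h(x)=1[w\cdot x>b]$ with unit normal $w$. We observe $X$, the bagging, and a report $c_B$ of the number of positive labels in each bag $B$.

We call $P$ *$R$-smoothed* if $x=z+\xi$, where $z$ is arbitrary, $\xi\sim\mathcal N(0,I_d)$ is independent of $z$, and $\operatorname{Cov}(x)\preceq R^2I$. Up to scaling, this includes all mixtures of Gaussians with a common positive lower bound on their covariances and finite overall covariance. We call $h$ *$p$-dense* if $|w\cdot x_i-b|\le1$ for at least $pm$ observations. This can be checked from $X$.

*Table 1. Notation*

| Symbol | Meaning |
|---|---|
| $\langle f,g\rangle$ | $\mathbf E_P[fg]$ |
| $\operatorname{dist}(h,h')$ | $P(h\ne h')$ |
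| $F_B(f)$ | the bag sum $\sum_{i\in B}f(x_i)$ |
| $Q(f)$ | the imbalance $\frac1m\sum_BF_B(f)^2$ |
| $\gamma$ | the standard normal density on $\mathbb R$ |

## 2 Bag Sums

### 2.1 Hidden Functions

Two classifiers have the same proportions exactly when $Q(h-h')=0$. For randomly formed bags and $f$ with mean zero, $Q(f)$ is about $\mathbf E f^2$. To create ambiguity, the adversary must therefore make the terms within each bag cancel. We detect what has been cancelled by means of test functions.

**Definition 1 (Hidden Functions)** *Let $\mathcal F,\mathcal G$ be finite sets of functions with values in $[-1,1]$. Let $0<\lambda\le v\le1$, with $\mathbf Eg^2\le v$ for all $g\in\mathcal G$. A bagging* hides *$g\in\mathcal G$ if some $f\in\mathcal F$ satisfies*
$$\langle f,g\rangle\ge\lambda\quad\text{and}\quad Q(f)\le\frac{\lambda^2}{5000\,v}.$$

Suppose that very many nearly orthogonal functions are hidden. Then they define a kernel under which many observations must be cancelled by an unusually similar bag mate. For a kernel fixed in advance, a random sample contains too few similar pairs. The difficulty is that the adversary chooses the functions after seeing $X$, and there are far too many choices for a union bound. We overcome this by showing that about $k$ of the functions act as a certificate for all of them.

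### 2.2 Estimating the Labels

The estimator keeps every classifier that fits the reports and resolves the remaining ambiguity with a few labels.

**Algorithm 1**

1. Input $X$, the bagging, the reports $c_B$, and parameters $p,\epsilon,\eta$.
2. Let $\mathcal V$ be the set of $p$-dense linear classifiers with $\sum_B(c_B-F_B(h))^2\le\eta m/4$.
3. Choose a maximal list in $\mathcal V$ whose members pairwise disagree on more than $2\epsilon m$ observations.
4. Look up the labels of $\lceil C\epsilon^{-1}\log m\rceil$ uniformly random observations.
5. Return a member of the list with the fewest mistakes on them.

The slack $\eta$ allows inexact reports. Errors of order $\sqrt{\eta k}$ are tolerated in every bag of size $k$.

## 3 Convergence Bounds

We first bound what any bagging can hide. We then construct test functions for linear classifiers, and finally analyze Algorithm 1.

### 3.1 A Uniform Bound over All Baggings

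**Theorem 2** *There is an absolute constant $C$ with the following property. In the setting of Definition 1, let $P$ be arbitrary, let $D\ge\max(\log(|\mathcal F||\mathcal G|),\log m)$, and assume*
$$m\ge C\,kD\,v\lambda^{-3}\log^3m.\tag{1}$$
*Then, with probability at least $1-1/m$, no bagging hides $N=m^3$ functions $g_1,\dots,g_N$ with $|\langle g_\ell,g_{\ell'}\rangle|\le1/N$ for all $\ell\neq\ell'$.*

The certificates come from the next lemma. It is a one-sided form of known bounds for subsampled bounded matrices (Rudelson & Vershynin, 2008; Haviv & Regev, 2016). We prove it by the sampling argument used for margin bounds (Schapire et al., 1998).

**Lemma 3** *Let $f_1,\dots,f_N:U\to[-1,1]$, where $|U|=M\ge2$. Let $\zeta\le1/2$ and $L\ge C'\zeta^{-1}\log^2(1/\zeta)\log M$, with $C'$ an absolute constant. There is a sequence $I$ of $L$ indices such that every probability distribution $\mu$ on $U$ satisfies*
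$$\frac1N\sum_{\ell=1}^N(\mathbf E_\mu f_\ell)^2\le\frac{43}L\sum_{\ell\in I}(\mathbf E_\mu f_\ell)^2+\zeta.\tag{2}$$

**Proof** Let $J=\lceil\log_4(4/\zeta)\rceil$. For each scale $s\in\{2^{-1},\dots,2^{-J}\}$ put $n_s=\lceil32s^{-2}\log(32/\zeta)\rceil$. For a tuple $\omega\in U^{n_s}$, let $E_\omega$ be the set of $\ell$ for which the average of $f_\ell$ over $\omega$ exceeds $3s/4$ in absolute value.

Write $\pi(E)$ for the fraction of $\{1,\dots,N\}$ lying in $E$, and $\hat\pi(E)$ for the fraction of $I$. For uniformly random $I$ we have $\Pr[\hat\pi(E)\le\pi(E)/2]\le e^{-L\pi(E)/8}$. By a union bound, some $I$ satisfies
$$\pi(E_\omega)\le2\hat\pi(E_\omega)+\Delta_s,\qquad\Delta_s=8(n_s\log M+\log2J)/L,$$
for all $s$ and $\omega$.

Now fix $\mu$, put $t_\ell=|\mathbf E_\mu f_\ell|$, and draw $\omega$ from $\mu^{n_s}$. By Hoeffding's inequality, the average of $f_\ell$ is within $s/4$ of its mean except with probability $\zeta/16$. Averaging over $\omega$ gives
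$$\pi(t_\ell>s)\le2\hat\pi(t_\ell>s/2)+3\zeta/16+\Delta_s.$$
For $t\in[0,1]$ we have $t^2\le4^{-J}+\sum_s4s^21[t>s]$ and $\sum_ss^21[t>s/2]\le16t^2/3$. Multiply the last display by $4s^2$ and sum over $s$. This gives (2) with additive term $\zeta/2+4\sum_ss^2\Delta_s$, which is at most $\zeta$ by the choice of $L$. ■

**Proof of Theorem 2** Call a sequence of $N$ pairs $(f_\ell,g_\ell)\in\mathcal F\times\mathcal G$ a *system* if $\langle f_\ell,g_\ell\rangle\ge\lambda$ for all $\ell$ and $|\langle g_\ell,g_{\ell'}\rangle|\le1/N$ for $\ell\ne\ell'$.

*Step 1: a finite pool.* Draw a pool $U$ of $M=m^8$ points from $P$, and draw $X$ from $U$ uniformly with replacement. The law of $X$ is within $m^{-6}$ of $P^m$ in total variation. By (1) and the inequalities of Hoeffding and Bernstein, the following hold together with probability at least $1-1/(2m)$.

- All inner products between members of $\mathcal G$, computed on $U$, are within $1/N$ of their values under $P$.
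- $\sum_ig(x_i)^2\le2vm$ for all $g\in\mathcal G$.
- $\sum_if(x_i)g(x_i)\ge\lambda m/2$ whenever $\langle f,g\rangle\ge\lambda$.

Fix a pool with the first property.

*Step 2: a fixed system.* Define the kernels
$$A(u,u')=\frac1N\sum_\ell f_\ell(u)g_\ell(u'),\qquad G(u,u')=\frac1N\sum_\ell g_\ell(u)g_\ell(u').$$
For *every* $u$, and for $u'$ uniform on $U$, expanding the square shows that both kernels have second moment at most $3/N$. Write $u\to u'$ if either kernel exceeds $\lambda/(8k)$ in absolute value at $(u,u')$. By Markov's inequality, for every $u$,
$$\Pr_{u'}[u\to u']\le\beta:=384k^2/(\lambda^2N).$$
Call an index $j$ *covered* if $x_i\to x_j$ for some $i\ne j$. This does not depend on the bagging.

Suppose that at least $\lambda m/8$ indices are covered, and choose one parent $i$ for each. The cycles of the resulting graph are disjoint and have length at least two. Deleting one edge from each leaves a forest with at least $r=\lceil\lambda m/16\rceil$ edges. There are at most $\binom mrm^r$ such forests with $r$ edges. Each occurs with probability at most $\beta^r$, as we see by revealing parents before children. Since (1) implies $m\ge Ck/\lambda^2$,
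$$\Pr[\text{at least }\lambda m/8\text{ indices are covered}]\le(em^2\beta/r)^r\le e^{-r}.\tag{3}$$

Suppose instead that fewer than $\lambda m/8$ indices are covered, and that the events of Step 1 hold. Take any bagging, and let $\Gamma_{\ell,B}$ be the sum of $g_\ell(x_j)$ over the uncovered $j\in B$. The diagonal terms $A(x_j,x_j)$ over uncovered $j$ sum to at least $\lambda m/2-\lambda m/8$. For each uncovered $j$, the off-diagonal terms within its bag total at most $\lambda/8$ in absolute value, for either kernel. Hence
$$\frac1N\sum_{\ell,B}F_B(f_\ell)\Gamma_{\ell,B}\ge\frac{\lambda m}4,\qquad\frac1N\sum_{\ell,B}\Gamma_{\ell,B}^2\le2vm+\frac{\lambda m}8\le3vm.$$
By Cauchy–Schwarz, every bagging satisfies
$$\frac1N\sum_\ell Q(f_\ell)\ge\frac{\lambda^2}{48v}.\tag{4}$$

*Step 3: all systems.* Let $\zeta=\lambda^2/(100vk)$, and let $L=O(kv\lambda^{-2}\log^3m)$ be as in Lemma 3. A tuple $\tau\in\mathcal F^L$ *certifies* a system if (2) holds on $U$ with the members of $\tau$ on the right-hand side. By Lemma 3, every system is certified by a tuple of its own members.

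For each $\tau$ that certifies some system, fix one such system $S_\tau$. This choice depends on $U$ but not on $X$. By (1), $DL\le\lambda m/32$. So by (3), all the $S_\tau$ have fewer than $\lambda m/8$ covered indices, except with probability $e^{-\lambda m/32}\le1/(4m)$. They then all satisfy (4) for every bagging.

Suppose that some bagging hides $N$ functions as in the statement. These give a system whose members $f_\ell$ all have $Q(f_\ell)\le\lambda^2/(5000v)$. Let $\tau$ be a certificate made of these members. Apply (2) to the system $S_\tau$, with $\mu$ uniform on a bag $B$. Multiply by $|B|^2/m$ and sum over bags. The average imbalance of $S_\tau$ is then at most
$$\frac{43\lambda^2}{5000v}+\zeta k<\frac{\lambda^2}{48v}.$$
This contradicts (4). ■

### 3.2 The Special Case of Linear Classifiers

**Theorem 4** *Let $P$ be $R$-smoothed, $p\in(0,1]$ and $\epsilon\in(0,1/2]$. There are $C,c>0$, with $C$ and $1/c$ polynomial in $R$ and $1/p$, such that the following holds. Assume*
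$$m\ge C\,kd\,\epsilon^{-2}\log^5m,\qquad\eta=c\,\epsilon/\sqrt{\log m}.$$
*With probability at least $1-2/m$, every bagging has a set $\Lambda$ of at most $2m^3$ unit vectors with this property. If $h$ is $p$-dense, $h'$ is any linear classifier, and $Q(h-h')\le\eta$, then either $\operatorname{dist}(h,h')\le\epsilon$, or the normal of $h$ is within angle $\epsilon/(5R)$ of a vector in $\Lambda$.*

Our test functions are high-frequency waves concentrated at the decision boundary. They respond to the jump of one classifier, while the Gaussian perturbation makes waves in different directions nearly orthogonal.

Let $q(h)=\mathbf E\gamma(b-w\cdot z)$ be the density of $w\cdot x$ at the threshold. Fix $q,\alpha\in(0,1]$, and put $\kappa=q/24$ and $\Omega=72\sqrt{\log m}/(q\alpha)$. Define
$$\Psi(u)=\int_{\kappa\le|\omega|\le1}(1-|\omega|)\cos(\omega u)\,d\omega,\qquad g_h(x)=-\Psi'\big(\Omega(w\cdot x-b)\big).$$

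**Lemma 5** *Let $h,h'$ have normals $w,w'$.*

*(a) $|g_h|\le1$ and $\mathbf Eg_h^2\le1/\Omega$.*

*(b) If $w$ makes angle at least $\alpha$ with both $w'$ and $-w'$, then $|\langle g_h,g_{h'}\rangle|\le m^{-3}$.*

*(c) If $q(h)\ge q$ and $w$ makes angle at least $\alpha$ with $w'$, then $\langle h-h',g_h\rangle\ge q/(2\Omega)$.*

**Proof** (a) We have $|\Psi'|\le1/3$, and $\int(\Psi')^2\le1$ by Plancherel's theorem. The density of $w\cdot x$ is at most $\gamma(0)<1$.

(b) The function $g_h$ is a combination, of total weight at most $1/3$, of sinusoids with frequency vectors parallel to $w$ and of length at least $\kappa\Omega$. The sum or difference of such a vector and one belonging to $g_{h'}$ has length at least $\kappa\Omega\sin\alpha\ge\sqrt{6\log m}$. Now use $|\mathbf Ee^{i\theta\cdot x}|\le e^{-\|\theta\|^2/2}$.

(c) Let $\Phi(u)=(\sin(u/2)/(u/2))^2$. Then $\Phi\ge0$, $\Phi(0)=1$, $\int\Phi=2\pi$ and $|\Psi-\Phi|\le2\kappa$.

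Condition on $z$ and on the part of $\xi$ orthogonal to $w$. Then $u=w\cdot x$ is $\mathcal N(\mu,1)$ with $\mu=w\cdot z$. Integration by parts gives
$$\Omega\,\mathbf E\big[1[u>t]\,g_h\big]=\gamma(t-\mu)\Psi(\Omega(t-b))+\int_t^\infty\gamma'(u-\mu)\Psi(\Omega(u-b))\,du.$$
For $1[u<t]$, the first term changes sign and the integral runs over $(-\infty,t)$. Over any interval, the integral is at most $\delta=2/\Omega+2\kappa$ in absolute value. Taking $t=b$ yields
$$\Omega\langle h,g_h\rangle\ge q-\kappa-\delta.$$

If $w\cdot w'\le0$, then $h'$ is almost surely constant in $u$ or of the form $1[u<t]$. Since $\Psi\ge-2\kappa$, we get $\Omega\langle h',g_h\rangle\le\kappa+\delta$.

If $w\cdot w'>0$, then $h'=1[u>t]$. Given $z$, the threshold $t$ is Gaussian with standard deviation at least $\tan\alpha\ge\alpha$. Thus $\gamma(0)\mathbf E\Phi(\Omega(t-b))\le1/(\Omega\alpha)$, and $\Omega\langle h',g_h\rangle\le1/(\Omega\alpha)+\kappa+\delta$.

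In both cases $\Omega\langle h-h',g_h\rangle\ge q-6\kappa-5/(\Omega\alpha)\ge q/2$. ■

**Lemma 6** *If the normals of $h$ and $h'$ make angle at most $\alpha\le1$, then $\operatorname{dist}(h,h')\le|\mathbf E(h-h')|+2R\alpha$.*

**Proof** Write $h'=1[w\cdot x>t(x)]$, where $t$ is an affine function of the part of $x$ orthogonal to $w$. Its standard deviation is at most $R\tan\alpha$. Let $h''=1[w\cdot x>\mathbf Et]$. Conditioning as above gives $\operatorname{dist}(h',h'')\le\gamma(0)R\tan\alpha\le R\alpha$. The classifiers $h$ and $h''$ are nested, so $\operatorname{dist}(h,h'')=|\mathbf E(h-h'')|\le|\mathbf E(h-h')|+R\alpha$. ■

**Proof of Theorem 4** Put $\alpha=\epsilon/(10R)$ and $q=p^2/50$. Put $\lambda=q/(2\Omega)$, $v=1/\Omega$ and $\eta=\lambda^2/(20000v)$. Then $\eta$ has the stated form, and $4\eta\le\alpha$.

We use the additive and relative Vapnik–Chervonenkis bounds (Vapnik, 1998). With probability at least $1-1/m$, they give two facts.

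- The empirical frequency of every halfspace, slab and symmetric difference of two halfspaces is within $\frac12\min(\alpha,p)$ of its probability.
- Any two linear classifiers at distance at most $1/m$ differ on $O(d\log m)$ observations.

For all $\mu$ we have $\int_{-1}^1\gamma(\mu+t)\,dt\le2\gamma(\mu)e^{|\mu|}\le3.5\sqrt{\gamma(\mu)}$. By Jensen's inequality, every $p$-dense $h$ therefore has $q(h)\ge q$.

A class of VC dimension $V$ contains a $1/m$-net of size at most $e(V+1)(2em)^V$ (Haussler, 1995). Take such a net $H_0$ for the classifiers with $q(h)\ge q$, and a net $H_1$ for all linear classifiers. Apply Theorem 2 to
$$\mathcal F=\{h_0-h_1:h_0\in H_0,\ h_1\in H_1\},\qquad\mathcal G=\{g_{h_0}:h_0\in H_0\}.$$
Here $D=O(d\log m)$ and $v/\lambda^3=8\Omega^2/q^3$, so (1) holds.

Given a bagging, choose a maximal set of hidden $g_{h_0}$ whose normals span lines at pairwise angles at least $\alpha$. By Lemma 5(b) and Theorem 2, it has fewer than $m^3$ members. Let $\Lambda$ consist of their normals and the negatives of these.

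Take $h,h'$ as in the statement, with nearest net points $h_0,h_1$. The normals of $h$ and $h_0$ make angle less than $\alpha$, since otherwise Lemma 5(c) would give $\operatorname{dist}(h_0,h)\ge\lambda>1/m$.

Next, $\sqrt Q$ is a seminorm, and a function bounded by one and supported on $t$ observations has $Q\le kt/m$. Hence
$$\sqrt{Q(h_0-h_1)}\le\sqrt\eta+O\big(\sqrt{kd\log m/m}\big)\le2\sqrt\eta.$$

If the normals of $h_0$ and $h_1$ make angle at least $\alpha$, then $g_{h_0}$ is hidden, by Lemma 5(c). By maximality, the normal of $h$ is within $2\alpha$ of $\Lambda$.

Otherwise we use that the bag sums of $h_0-h_1$ are integers. Its empirical mean is therefore at most $Q(h_0-h_1)\le\alpha$ in absolute value, and $|\mathbf E(h_0-h_1)|\le2\alpha$. Lemma 6 gives $\operatorname{dist}(h,h')\le2\alpha+2R\alpha+2/m\le\epsilon$. ■

### 3.3 Reconstruction Bounds

**Corollary 7** *Assume the conditions of Theorem 4. Let an adversary who sees $X$ choose a $p$-dense linear classifier $h^*$, a bagging, and reports with $\sum_B(c_B-F_B(h^*))^2\le\eta m/4$. With probability at least $1-3/m$, the list in Algorithm 1 has at most $2m^3$ members, and the output mislabels at most $6\epsilon m$ observations.*

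**Proof** Any two members of $\mathcal V$ satisfy $Q(h-h')\le\eta$. As in the last proof, this implies $|\mathbf E(h-h')|\le2\alpha$.

Members of the list are at distance more than $\epsilon$ from each other. If the list has more than one member, Theorem 4 puts every normal within $2\alpha$ of $\Lambda$. Two members cannot be this close to the same vector, since Lemma 6 would bound their distance by $2\alpha+8R\alpha\le\epsilon$. So the list has at most $2m^3$ members.

Since $h^*\in\mathcal V$, some member mislabels at most $2\epsilon m$ observations. By Chernoff's bound and a union bound over the list, the following holds with probability at least $1-1/m$. That member errs on at most a $3\epsilon$ fraction of the checked labels, and every member with more than $6\epsilon m$ errors errs on a larger fraction. ■

**Corollary 8** *Assume the conditions of Theorem 4, let $d\ge C\log m$, and let the bagging be any function of $X$. Let the normal of $h^*$ be proportional to $w_0+\tau\xi'$, where $w_0$ is a unit vector, $6\epsilon\le\tau\le1$, and $\xi'\sim\mathcal N(0,I/d)$ is independent of $X$. With probability at least $1-3/m$, if $h^*$ is $p$-dense, then every linear classifier with the same bag counts is within distance $\epsilon$ of $h^*$.*

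**Proof** The set $\Lambda$ is independent of $\xi'$. Fix one of its vectors. If $\|\xi'\|\le2$ and the normal is within angle $\epsilon$ of that vector, then the component of $w_0+\tau\xi'$ orthogonal to it has length at most $3\epsilon\le\tau/2$. A centered ball has maximal Gaussian measure among its translates, so this has probability $e^{-\Omega(d)}$. The event $\|\xi'\|>2$ also has probability $e^{-\Omega(d)}$. Take a union bound over $\Lambda$ and apply Theorem 4. ■

## 4 Extensions

Throughout this section $P=\mathcal N(0,I_d)$.

**Noisy Labels:** Consider the conditional exponential model $p(y|x,\theta)\propto\exp(y\,\theta\cdot x)$, with $y=\pm1$ and $1\le\|\theta\|\le m$. Its regression function is $t_\theta(x)=\tanh(\theta\cdot x)$. Let $Z_B$ be the sum of the labels in $B$. Let $\hat\theta$ minimize $\sum_B(Z_B-F_B(t_\theta))^2$ over a minimal $m^{-3}$-net of the parameter set.

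**Theorem 9** *Let $\alpha\in(0,1]$ and $m\ge kd\exp(C\sqrt{\log m}/\alpha)$, with $C$ an absolute constant. With probability at least $1-2/m$ over $X$, every bagging has a set $\Lambda$ of at most $2m^3$ unit vectors with this property. If $\theta$ is at angle more than $2\alpha$ from $\Lambda$, and the labels are drawn after the bagging is fixed, then $\hat\theta$ is within angle $2\alpha$ of $\theta$ with probability at least $1-1/m$.*

For fixed $\alpha$, the condition asks for $(kd)^{1+o(1)}$ observations.

**Proof** Let $\omega=3\sqrt{\log m}/\alpha$ and $g_\theta(x)=\sin(\omega\,\theta\cdot x/\|\theta\|)$. These functions satisfy the conclusion of Lemma 5(b), by the same argument.

Start from $\tanh(\beta u)=\int_0^\infty\frac{\sin tu}{\beta\sinh(\pi t/2\beta)}\,dt$. For standard normal $u$ this gives
$$S(\beta,\omega):=\mathbf E[\tanh(\beta u)\sin\omega u]=\int_0^\infty\frac{e^{-(t-\omega)^2/2}-e^{-(t+\omega)^2/2}}{2\beta\sinh(\pi t/2\beta)}\,dt.$$
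So $S$ has the sign of its second argument. For $\beta\ge1$ the denominator is at most $e^{\pi t/2}$, and integrating over $[\omega,\omega+1]$ gives $S(\beta,\omega)\ge e^{-\pi\omega/2}/9$.

If $\theta$ and $\theta'$ make an angle of at least $\alpha$, with cosine $\rho$, then
$$\langle t_{\theta'},g_\theta\rangle=e^{-\omega^2(1-\rho^2)/2}S(\|\theta'\|,\rho\omega)\le m^{-3}.$$
Hence $\langle(t_\theta-t_{\theta'})/2,g_\theta\rangle\ge\lambda:=e^{-\pi\omega/2}/50$. Apply Theorem 2 to these functions, indexed by the net, with $v=1$ and $D=O(d\log m)$. Define $\Lambda$ as before.

Let $\theta_0$ be the net point nearest to $\theta$, and let $\Delta_B=F_B(t_{\hat\theta}-t_{\theta_0})$. With probability at least $1-1/m$, all $\|x_i\|\le m$. Then $Z_B-F_B(t_{\theta_0})$ is a bias of at most $1/m$ plus a centered subgaussian variable with variance proxy $k$, independently across bags. Optimality of $\hat\theta$ and a union bound over the net give
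$$\|\Delta\|^2\le2\sum_B\big(Z_B-F_B(t_{\theta_0})\big)\Delta_B\le O(\sqrt{kD})\,\|\Delta\|$$
with probability at least $1-1/m$. Thus $Q(t_{\hat\theta}-t_{\theta_0})=O(kD/m)\le\lambda^2/5000$.

If $\hat\theta$ and $\theta_0$ made angle at least $\alpha$, then $g_{\theta_0}$ would be hidden and $\theta$ would be within $2\alpha$ of $\Lambda$. So their angle is less than $\alpha$, and the claim follows. ■

**Efficient Algorithms:** Algorithm 1 searches over all linear classifiers. Two cases can be handled with moments instead. Both use the following lemma. Its hypothesis holds for polynomials of degree at most $t$, by Gaussian hypercontractivity.

**Lemma 10** *Let $\mathcal W$ be an $n$-dimensional space of functions of $s$ independent observations, with $\|\varphi\|_r\le r^{t/2}\|\varphi\|_2$ for all $\varphi\in\mathcal W$ and $r\ge2$. Let $m\ge n^{3/2}$. With probability $1-O(1/m)$, every $\varphi\in\mathcal W$ and every family of pairwise disjoint $s$-tuples $e$ of distinct indices satisfy*
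$$\sum_e|\varphi(x_e)|\le C_{s,t}\,m(\log m)^{t/2}\|\varphi\|_2.$$

**Proof** Take $r=(s+2)\log m$ and $T=er^{t/2}$. By Markov's inequality, a function of unit norm exceeds $T$ in absolute value with probability at most $m^{-s-2}$. So with probability at least $1-1/m$, an orthonormal basis is bounded by $T$ on all tuples. Every function of unit norm is then bounded by $\sqrt n\,T$.

A fixed function of unit norm exceeds $T$ on some $n$ disjoint tuples with probability at most $m^{-2n}$. Take a union bound over a $1/2$-net of the unit sphere of $\mathcal W$, of size $5^n$. On the net the sum is at most $mT+n^{3/2}T\le2mT$. The sum is a seminorm, so it is at most $4mT$ on the whole sphere. ■

**Theorem 11 (Small Adversarial Bags)** *For every $k$ and $\epsilon$ there are constants $t,C$ such that the following holds when $m\ge(Cd)^{2t}$, with probability at least $1-C/\sqrt m$. For every bagging and every target $1[w\cdot x>0]$, one can compute from the exact counts, in time $m(2d)^{O(t)}$, a subspace $V$ of dimension at most $C\log^tm$ that lies within distance $\epsilon$ of $w$.*

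The mean of $(2y-1)x$, projected on $V$, is $\sqrt{2/\pi}$ times the projection of $w$. Estimating it from $O(\epsilon^{-2}\log^tm)$ independent labeled examples therefore finds $w$ to within $O(\epsilon)$, with probability $0.99$. The proof gives no explicit bound on $t$.

**Proof** Some pair of a size $s$ and a count $c$ is shared by at least $m/(2k^3)$ bags. Let $\nu$ be the uniform distribution on these bags, each ordered arbitrarily.

Compute the polynomial $\varrho$ on $(\mathbb R^d)^s$, of degree at most $t$, that satisfies $\mathbf E_{P^s}[\varrho\varphi]=\mathbf E_\nu\varphi$ for all polynomials $\varphi$ of degree at most $t$. By Lemma 10, $\|\varrho\|_2^2=O(\log^tm)$. The $d\times d$ matrix
$$J=\sum_{i\le s}\mathbf E[\nabla_i\varrho\,\nabla_i\varrho^\top]$$
has trace at most $t\|\varrho\|_2^2$. Let $V$ be spanned by its eigenvectors with eigenvalue above $t^{-2}$. Then $V$ has the stated dimension.

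Suppose that $w=w_V+\tau e$, where $w_V\in V$, $e\perp V$ is a unit vector, and $\tau>\epsilon$. Let $E_e$ denote Gaussian averaging over the $s$ coordinates $e\cdot x_i$. It is self-adjoint and does not raise degree. The Gaussian Poincaré inequality gives $\|\varrho-E_e\varrho\|_2^2\le e^\top Je\le t^{-2}$.

Under $\nu$, put $u=(w\cdot x_i)_{i\le s}$ and $u'=(w_V\cdot x_i)_{i\le s}$. Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^s$. Every monomial $\varphi$ of degree at most $t$ satisfies
$$|\mathbf E\varphi(u)-\mathbf E\varphi(u'+\tau\xi)|\le\|\varphi(\xi)\|_2/t.\tag{5}$$

By Chebyshev's inequality, with the stated probability the moment tensors of $X$ up to order $t$ are within Frobenius distance one of their means. Hence every coordinate of $u$ and $u'$ has $l$-th moment at most $4k^3(l-1)!!$ for even $l\le t$. Finally, $u$ has exactly $c$ positive coordinates, so it avoids a fixed open orthant.

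These three properties do not involve $d$ or $m$. We claim that they are incompatible once $t$ is large in terms of $k$ and $\epsilon$. If not, let $t\to\infty$ and pass to a subsequence along which $s,c$ are fixed, and $\tau$ and the laws of $(u,u')$ converge. The moment bounds imply that all moments converge as well.

In the limit, $u$ and $u'+\tau\xi$ are subgaussian and, by (5), have equal moments. They therefore have the same law. But the first avoids an open orthant and the second has a positive density. This is a contradiction. ■

**Theorem 12 (Large Feature-Based Bags)** *Fix an odd $r\ge3$. Let $d$ be large and $d^{8r}\le m\le\exp(d^{1/6})$. Let the bagging be any function of $X$, and let the labels be $y_i=\operatorname{sign}(w\cdot x_i)$, with $w$ uniform on the sphere and independent of $X$. From the exact counts one can compute $\hat w$, in time $md^{O(r)}$, with*
$$\mathbf E\|\hat w-w\|^2\le C_r\,k^2d^{-r/4}.$$

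Thus polynomial time suffices whenever the bag size and the inverse error are polynomial in $d$.

**Proof** Normalize the observations to unit length. Let $Y_l$ be the vector of the $n_l=\Theta(d^l)$ orthonormal spherical harmonics of degree $l$. Expand
$$\operatorname{sign}(w\cdot x)=\sum_la_ln_l^{-1/2}\,Y_l(w)\cdot Y_l(x),\qquad\sum_la_l^2=1.$$
As $d\to\infty$, $a_r$ tends to the $r$-th Hermite coefficient of the sign function, which is nonzero.

With $Z_B$ the sum of the labels in $B$, compute
$$T=\frac1m\sum_BZ_B\sum_{i\in B}Y_r(x_i),\qquad M_l=\frac1m\sum_B\ \sum_{i\ne j\in B}Y_r(x_i)Y_l(x_j)^\top.$$
Then
$$T=\frac1m\sum_iy_iY_r(x_i)+\sum_la_ln_l^{-1/2}M_lY_l(w).$$
The first term is within mean squared distance $n_r/m$ of $a_rn_r^{-1/2}Y_r(w)$. Given $X$, the remaining terms are orthogonal functions of $w$, with mean squares $a_l^2\|M_l\|_F^2/n_l$. We treat them in three ranges.

*Degrees $l<r/2$.* Let $\Pi$ project onto the orthogonal complement of the ranges of these $M_l$. It removes these terms and depends only on $X$. Its corank is $O(d^{(r-1)/2})$. Since $\mathbf E\,Y_r(w)Y_r(w)^\top=I$, it changes the signal by $O(d^{-r/2})$ in mean square.

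*Degrees $r/2<l<4r$.* The ordered pairs within bags split into at most $2k$ families of disjoint pairs. Apply Lemma 10 to the functions $Y_r(x)^\top\Theta Y_l(x')$, whose norm is $\|\Theta\|_F$. They inherit hypercontractivity from their bihomogeneous polynomial extensions, because the radial factor is independent of the directions. We obtain $\|M_l\|_F^2=O(k^2\log^{r+l}m)=O(k^2d^{l/2})$. These terms contribute $O(k^2d^{-r/4})$.

*Degrees $l\ge4r$.* Let $W_j$ be the sum of $Y_r$ over the bag mates of $x_j$, so that $\|W_j\|\le k\sqrt{n_r}$. These terms contribute
$$\frac1{m^2}\sum_{j,j'}W_j\cdot W_{j'}\sum_{l\ge4r}a_l^2P_l(x_j\cdot x_{j'}),$$
where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$. Laplace's formula states that $P_l(t)=\mathbf E(t+\sqrt{-1}\sqrt{1-t^2}\,s)^l$, where $s$ is a coordinate of a uniform point of $S^{d-2}$. It gives $|P_l(t)|\le\mathbf E(t^2+s^2)^{2r}$ for $l\ge4r$. With probability $1-O(1/m)$, all distinct observations satisfy $|x_j\cdot x_{j'}|\le d^{-1/3}$. The contribution is then $O(k^2n_r(1/m+d^{-4r/3}))=O(k^2d^{-r/3})$.

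Outside an event of probability $O(1/m)$, therefore, $\Pi T/a_r$ estimates $n_r^{-1/2}Y_r(w)$ with mean squared error $O(k^2d^{-r/4})$.

Identify harmonics with traceless symmetric tensors. Then $n_r^{-1/2}Y_r(w)$ is the normalized traceless part of $w^{\otimes r}$, which is within $o(1)$ of $w^{\otimes r}$. By rotational symmetry, $w$ is the top left singular vector of its $d\times d^{r-1}$ unfolding, with singular value gap $1-o(1)$.

Let $\hat w$ be the top left singular vector of the unfolded estimate, signed so that $\hat w^{\otimes r}$ correlates nonnegatively with the estimate. Wedin's perturbation theorem bounds $\|\hat w-w\|$ by a constant times the estimation error. The exceptional event adds only $O(1/m)$. ■

## 5 Related Work and Alternatives

**Conditionally independent bags** The mean operator method of Quadrianto et al. (2008) and the contamination framework of Scott & Zhang (2020) need bags with differing proportions and shared class-conditional distributions. Patrini et al. (2014) relax the second requirement to a similarity assumption between bags.

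The closest earlier result that we know is due to Brahmbhatt et al. (2023). They learn Gaussian linear classifiers in polynomial time from within-bag covariances, even when every bag is balanced. Their bag members are independent given their labels. Theorem 4 removes this condition, at the price of a list and of running time.

**Random and curated bags** Nearly optimal rates are known when the sample is partitioned at random (Busa-Fekete et al., 2025). Chen et al. (2023) and Agarwal et al. (2024) study bags chosen to help the learner, in the latter case possibly using the labels. Our aggregator works against the learner.

**Arbitrary bags** Yu et al. (2014) bound the error in predicting *proportions* under any distribution of bags. Their bounds for individual labels need purity or independence. Saket (2022) proves NP-hardness of fitting linear classifiers when the observations are also worst-case. In ecological inference, identification is usually obtained by assuming that the grouping is ignorable (Kuriwaki & McCartan, 2026). Corollary 8 and Theorem 9 instead use the form of the model, and exclude a small set of parameters.

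**Attacks on anonymization** Dinur & Nissim (2003) reconstruct arbitrary data from many overlapping counts. Here each record enters a single count. Kifer (2009) attacks grouped data by learning a model of the population. Corollary 7 shows that, under our assumptions, no way of grouping prevents such an attack by someone who can check a few records.

**Techniques** Resolving a list with a few trusted labels is the semi-verified model of Charikar et al. (2017). Counting nearly uncorrelated functions follows Blum et al. (1994), and the union bound over certificates is in the spirit of sample compression (Littlestone & Warmuth, 1986). Theorem 11 combines the gradient-based dimension reduction of Diakonikolas et al. (2021) with moment matching (Klivans & Meka, 2013). Theorem 12 ends with tensor unfolding (Richard & Montanari, 2014).

## 6 Limits

**A list is necessary.** Let $m$ be even, and threshold any direction at its empirical median. Pair each positive observation with a negative one. The classifier and its complement then have identical counts.

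**Logarithmically many labels are necessary.** Let $P=\mathcal N(0,I_d)$, and let $k$ be an even divisor of $m$. Let $h_1,\dots,h_L$ threshold the first $L\le d$ coordinates at their empirical medians. With high probability they are $\frac12$-dense and pairwise disagree on about half of $X$.

The vectors $(h_\ell(x_i)-\frac12)_{\ell\le L}$ sum to zero. By the Steinitz lemma, vectors of norm at most one in an $L$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $L$ (Grinberg & Sevast'yanov, 1980). Use the maximum norm, and cut this order into bags of size $k$. Every $h_\ell$ then has count within $L$ of $k/2$ in every bag.

Reporting $k/2$ everywhere is thus admissible in Corollary 7 for all $L$ targets, provided that $L\le\sqrt{\eta k}/2$. For $k,d\approx m^{1/3}$ and small constant $\epsilon$, this allows $L=m^{1/6-o(1)}$. So the list must have polynomial size, and $\Omega(\log m)$ labels are needed. This bound uses inexact reports.

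**Nearly $d$ bags are necessary.** Under $\mathcal N(0,I_d)$ there are $e^{\Omega(d)}$ linear classifiers at pairwise distance at least $1/4$. The counts of $n$ fixed bags take at most $(k+1)^n$ values. A list of size polynomial in $m$ therefore requires $n\log(k+1)\ge\Omega(d)-O(\log m)$.

**Some condition on the features is necessary.** Let $P$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, with $d\approx m^{1/4}$ and $k\approx m^{2/3}$. Pair copies of $e_j$ with copies of $-e_j$. With high probability, the observations left over fit into one bag. All $2^d$ classifiers with $w\in\{\pm1\}^d/\sqrt d$ and $b=0$ have the same count in every other bag. So $\Omega(d)$ labels are still needed.

## 7 Conclusion

We have shown that labels can be estimated from proportions with no model of how the bags were formed. For Gaussian-perturbed features and a linear rule with data near its boundary, an aggregator who knows everything and releases $\tilde O(d/\epsilon^2)$ bags' worth of data can preserve only $O(\log m)$ bits of uncertainty about the rule at accuracy $O(\epsilon)$. In this setting, the concern of Quadrianto et al. about anonymization holds for every method of grouping.

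Three questions remain open. Our applications concern two classes. We do not treat an adversary who groups after seeing substantially noisy labels. And we do not know whether large bags chosen with knowledge of the labels can offer computational protection.
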